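# The Weakest Directed Cut Determines the Communication Time of High-Dimensional Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how fast a directed network with finite link capacities can solve a smooth nonconvex problem in dimension $d$, when every algorithm and every encoding is allowed and local computation is free. Let $L$ be the mean of the local smoothness constants and $\Delta$ the initial gap. Put $T=L\Delta/\epsilon^2$ for finding an $\epsilon$-stationary point, and $T=(L/\nu)\log(\Delta/\epsilon)$ for finding an $\epsilon$-optimal point under the Polyak–Łojasiewicz (P–Ł) condition with constant $\nu$. Split the agents into two groups, each holding a constant share of the smoothness. We prove that, for large $T$ (and large $L/\nu$ and $\Delta/\epsilon$ in the P–Ł case) and $d\gtrsim T\log T$, each group must send $\Omega(dT)$ bits, even if it may receive $2^{d/(8T)}$ bits. We then give a randomized compressed gradient tracking algorithm that matches this bound without logarithmic loss. Consequently, every strongly connected network with minimum directed cut $\lambda$ needs $\Theta(dT/\lambda)$ rounds, with absolute constants, in the worst case over local smoothness constants with mean $L$. This holds when $d$ is large relative to $T$ and the network, and $T$ (respectively $L/\nu$) is at least polylogarithmic in the number of agents. The same order holds for a common smoothness constant whenever a nearly minimum cut is balanced.

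## I. Introduction

Distributed optimization lets a network of agents minimize an average of private costs, and gradient tracking [2], [3] is one of its standard tools. Real links carry finitely many bits, so messages have to be compressed. Quantized stochastic gradients were analyzed in [4]. Linear convergence with finitely many bits per iteration was proved in [5]–[7], the last of these on directed graphs.

For nonconvex costs, [8] combined gradient tracking with contractive compressors. Xu et al. [1] treated three classes of compressors on directed graphs with doubly stochastic weights. They obtained an $\mathcal O(1/k)$ rate for two classes, and linear convergence under the P–Ł condition for all three. They also compared algorithms by transmitted bits and proposed unbalanced directed graphs for further study. A compressed push–pull method for such graphs appears in [9], and wider compressor classes on undirected graphs in [10].

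These results analyze particular methods. They do not say how fast a given directed network can be. With finite capacities, the most basic imbalance is that one direction of a cut is much faster than the other, and one may hope that the fast direction can relieve the slow one. For quadratic costs it can, since one side may simply send its coefficients.

The available lower bounds do not settle this question. Those of [11], [12] for convex costs allow arbitrary messages, but they grow only as $\log(1/\epsilon)$ and count both directions together. The nonconvex bounds of [13]–[16] restrict how iterates are formed or how messages are compressed. The closest is [16], which relates optimization time to minimum cuts and tree packings, and whose lower bounds count transmitted coordinates.

We obtain the following results.

- For smooth nonconvex costs in high dimension, we bound the traffic in *one direction* of a cut (Theorem 1). The bound holds for all randomized protocols, even with exponentially more traffic in the opposite direction. Below the bound, the success probability is exponentially small.
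- We prove the corresponding bound under the P–Ł condition, with the full product of dimension, condition number and $\log(\Delta/\epsilon)$ (Theorem 2).
- We design a compressed gradient tracking method (Algorithm 1) for arbitrary strongly connected graphs. Its amortized cost is $\mathcal O(d/\lambda)$ rounds per step, independently of the number of agents, apart from start-up terms (Theorems 3 and 4). As in [1], the P–Ł constant is not a parameter.
- Together, these determine the optimal number of rounds up to an absolute constant, under the conditions stated in the abstract (Theorem 5).

Several ideas in the proofs come from earlier work. Chains of stages are standard in oracle lower bounds [17], as are geometric scales [18] and smoothed gates [19]. Two-party search problems were embedded in local optimization in [20]. Our search problem is a many-instance form of lopsided set disjointness [21]. Its analysis uses the dense decompositions of [22], [23] and a comparison of intersection patterns in the spirit of [24]. The algorithm uses Edmonds' theorem [25], linear coding of sums [26], random rounding [4] and dyadic partial sums [27].

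Section II states the model. Section III gives the lower bounds and Section IV the matching algorithm. Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $[k]=\{1,\dots,k\}$, $(r)_+=\max\{r,0\}$, and logarithms are to base 2. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ and the symbols $\mathcal O,\Omega,\Theta$ stand for absolute constants.

## II. Problem Formulation

There are $n\ge2$ agents on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Link $(i,j)$ carries $c_{ij}\in\mathbb Z^+$ bits from $i$ to $j$ in each synchronous round. For a nonempty proper subset $S\subset\mathcal V$, define

$$c(S)=\sum_{(i,j)\in\mathcal E:\ i\in S,\ j\notin S}c_{ij},\qquad \lambda=\min_S c(S),\qquad c_\Sigma=\sum_{(i,j)\in\mathcal E}c_{ij}.$$

Agent $i$ holds $F_i:\mathbb R^d\to\mathbb R$, and the global cost is $F=\frac1n\sum_iF_i$.

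**Assumption 1.** The graph $\mathcal G$ is strongly connected.

**Assumption 2.** Each $F_i$ is $L_i$-smooth, and $L=\frac1n\sum_iL_i>0$. The function $F$ attains its minimum $F^\star$, and $F(0)-F^\star\le\Delta$.

**Assumption 3.** For some $\nu\in(0,L]$, $\frac12\|\nabla F(X)\|^2\ge\nu(F(X)-F^\star)$ for all $X$. We write $\kappa=L/\nu$.

The setting of [1] has a common constant $L_i=L_f$. We allow different constants and require no balance of weights or capacities.

In an *$R$-round algorithm*, each agent knows the network, the constants above and its entire local cost. It may compute without limit and use shared randomness. After $R$ rounds, a designated agent outputs $\hat X$.

The lower bounds use a more permissive model. In a *$(\beta,\alpha)$-protocol for $S$*, one player knows all costs in $S$ and another knows all remaining costs. They share randomness and exchange bits, with the transcript determining who speaks next and who finally outputs $\hat X$. In every execution, the first player sends at most $\beta$ bits and the second at most $\alpha$ bits. An $R$-round algorithm gives an $(Rc(S),Rc(\mathcal V\setminus S))$-protocol for every $S$. The smoothness available on both sides is

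$$L_S=\frac1n\min\Big\{\sum_{i\in S}L_i,\ \sum_{i\notin S}L_i\Big\}.$$

## III. Lower Bounds: One Direction of a Cut

One family of costs proves both lower bounds. We describe it first.

### A. Lower Bounds: The Hard Costs

Fix integers $K,m$ and scales $s_1\ge\dots\ge s_K>0$. The player for $S$ holds pointers $b_{t,j}\in[2^m]$, where $t,j\in[K]$. The other player holds bits $a_{t,j,x}$, where $x\in[2^m]$. The pair $(a,b)$ is *valid* if, for every stage $t$, exactly one index $j=J_t$ has $a_{t,j,b_{t,j}}=1$.

By a volume argument, the ball of radius 6 about the origin of $\mathbb R^k$ contains $2^k$ points at mutual distance at least 3. Fix two such families:

$$u_{j,x}\in\mathbb R^{m+\lceil\log K\rceil}\quad(j\in[K],\ x\in[2^m]),\qquad v_{b'}\in\mathbb R^{Km}\quad(b'\in[2^m]^K).$$

Let $u_t(b')=u_{j,b'_j}$ for the least $j$ with $a_{t,j,b'_j}=1$, and let $u_t(b')=0$ if there is no such $j$. Write $b_t=(b_{t,j})_j$ and $u_t^\star=u_t(b_t)$.

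Fix three $C^\infty$ functions:

- $\theta:[0,\infty)\to[0,1]$ is nondecreasing, $\theta(r)=r$ on $[0,\frac12]$, and $\theta=1$ on $[1,\infty)$.
- $\sigma:\mathbb R\to[-201,201]$ is odd, $0\le\sigma'\le1$, $\sigma(r)=r$ on $[-200,200]$, and $\sigma$ is constant on $[202,\infty)$.
- $\chi:[0,\infty)\to[0,1]$ equals 1 exactly on $[0,\frac1{64}]$ and 0 exactly on $[\frac1{32},\infty)$.

With $\varphi(z)=1-\theta(\|z\|^2)$ and $h(z)=(\|z\|-7)_+^2$, define

$$A_t(z)=1-\sum_{j,x}a_{t,j,x}\,\varphi(z-u_{j,x}),\qquad B_t(z)=1-\sum_j\varphi(z-u_{j,b_{t,j}}),$$

$$W_t(z,y)=h(z)+\tfrac12y^2+\big[A_t+\tfrac12A_t^2-\sigma(y)A_t\big]+\big[B_t+\tfrac12B_t^2-\sigma(y)B_t\big],$$

$$\Gamma_t(w)=201-\sigma(\langle w,v_{b_t}\rangle),\qquad G_t(w,z)=\sum_{b'}\varphi(w-v_{b'})\,\sigma(\|z-u_t(b')\|^2),$$

$$\gamma_t(y_1,\dots,y_K)=\chi\Big(\sum_{i<t}\frac{y_i^2}{s_t^2}\Big)\Big(1-\chi\Big(\frac{y_t^2}{2s_t^2}\Big)\Big).$$

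The variables are $z_t\in\mathbb R^{m+\lceil\log K\rceil}$ and $y_t\in\mathbb R$ for $t\in[K]$, together with $w\in\mathbb R^{Km}$. For a small absolute constant $\eta\in(0,1)$, the hard function is

$$\Phi=W+\frac\eta2\|w\|^2+P,\tag{1}$$

where

$$W=\sum_ts_t^2W_t\Big(\frac{z_t}{s_t},\frac{y_t}{s_t}\Big),\qquad P=\sum_ts_t^2\gamma_t\Big[\eta\,\Gamma_t\Big(\frac w{s_t}\Big)+\eta^2G_t\Big(\frac w{s_t},\frac{z_t}{s_t}\Big)\Big].$$

Stage $t$ is *solved* at a point if $\|z_t/s_t-u_t^\star\|\le\frac12$.

The variable $y_t$ reports whether both players recognize $z_t$. The gates $\gamma_t$ assign the register $w$ to the first unsolved stage. The term $\Gamma_t$ writes the pointers $b_t$ into the register, and $G_t$ reads them and pulls $z_t$ toward the answer. Each answer needs only about $d/K$ coordinates. The register occupies a constant fraction of all coordinates and is used $K$ times, which produces the product $Kd$.

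### B. Lower Bounds: Smooth Nonconvex Costs

In the next two theorems, $c_0\in(0,1)$ and $C_0$ are absolute constants.

**Theorem 1.** *Let $S$ be a nonempty proper subset of $\mathcal V$ and let $K=\lfloor c_0L_S\Delta/\epsilon^2\rfloor$. Suppose that $K\ge C_0$, $d\ge C_0K\log K$, and*

$$\beta\le c_0Kd,\qquad \alpha\le2^{d/(8K)}.\tag{2}$$

*For every $(\beta,\alpha)$-protocol for $S$, there are costs satisfying Assumption 2 for which*

$$\Pr\big(\|\nabla F(\hat X)\|\le\epsilon\big)\le2^{-K/5}.$$

*Proof:* See Appendix B.

**Remark 1.** The theorem applies to $S$ and to its complement, so both directions must carry $\Omega(Kd)$ bits unless one carries exponentially many. It covers every finite-bit compressor, including those in [1], with or without error feedback. The hard costs on $S$ are specified by at most $Kd/3$ bits. Thus $S$ must send a constant fraction of the length of their complete description.

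**Remark 2.** Some limit on $\alpha$ is necessary. The second player could otherwise tabulate its replies to all possible messages, and $S$ could produce the output without sending anything. We do not claim that the exponent in (2) is optimal.

### C. Lower Bounds: The P–Ł Condition

Letting the scales decrease geometrically gives a bound on linear convergence.

**Theorem 2.** *Let $S$ be a nonempty proper subset of $\mathcal V$ and let $K=\lfloor c_0(L_S/\nu)\log(\Delta/\epsilon)\rfloor$. Suppose that $L_S/\nu\ge C_0$, $\Delta/\epsilon\ge C_0$, $d\ge C_0K\log K$, and (2) holds. For every $(\beta,\alpha)$-protocol for $S$, there are costs satisfying Assumptions 2 and 3 for which*

$$\Pr\big(F(\hat X)-F^\star\le\epsilon\big)\le2^{-K/5}.$$

*Proof:* See Appendix C.

## IV. Compressed Gradient Tracking: Matching Upper Bounds

### A. Compressed Gradient Tracking: Algorithm and Convergence

Suppose that $d\ge n\lambda\log(2d)$, so that path delays are dominated by transmission time. Lemma 3 in Appendix A provides two ways for agent 1 to estimate a sum of local vectors $Z_i$ within error $\delta\le r$.

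- $\mathrm{Sum}(Z;r,\delta)$ requires $\|\sum_iZ_i\|\le r$. It is deterministic and takes $\mathcal O(\frac d\lambda\log\frac{nr}\delta)$ rounds.
- $\mathrm{RSum}(Z;r,\delta)$ requires $\sum_i\|Z_i\|\le r$. It fails with probability at most $4/d$ and takes $\mathcal O(\frac d\lambda\log\frac{2r}\delta)$ rounds.

The second routine avoids the factor $\log n$, but its errors would accumulate in ordinary gradient tracking. We therefore take gradient differences over dyadic time intervals, using higher precision on longer intervals. Fix a $\frac14$-net $\mathcal N$ of the unit sphere with at most $9^d$ points.

---

**Algorithm 1** $(X(0),r,\delta)$, where $\|\nabla F(X(0))\|\le r$ and $\delta\le r$.

**Initialization:** All agents know $X(0)$. Agent 1 obtains $Y(0)=\mathrm{Sum}\big((\nabla F_i(X(0))/n)_i;\,r,\,\delta/8\big)$. For $k=0,1,\dots$, perform the following two steps.

**Communication:** If $\|Y(k)\|\le3\delta/4$, agent 1 broadcasts "stop" and all agents return $X(k)$. Otherwise it broadcasts $U(k)\in\mathcal N$ within distance $\frac14$ of $Y(k)/\|Y(k)\|$.

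**Update Rule:** Let $2^\ell$ be the largest power of 2 dividing $k+1$, and let $k'=k+1-2^\ell$. Set

$$X(k+1)=X(k)-\frac{\delta}{4L}U(k),$$

$$Z_i=\frac1n\big(\nabla F_i(X(k+1))-\nabla F_i(X(k'))\big),$$

$$Y(k+1)=Y(k')+\mathrm{RSum}\big(Z;\ 2^\ell\delta/4,\ 2^{-\ell}\delta/16\big).$$

---

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $d\ge n\lambda\log(2d)$, and $T=L\Delta/\epsilon^2\ge1$. With probability at least $1-64T/d$, Algorithm 1 with input $(0,\sqrt{2L\Delta},\epsilon)$ gives all agents a point with $\|\nabla F(\hat X)\|\le\epsilon$ within $\mathcal O(\frac d\lambda(T+\log n))$ rounds.*

*Proof:* See Appendix D.

Under the P–Ł condition, put $\delta_j=2^{-j}\sqrt{2L\Delta}$. Starting from 0, call Algorithm 1 with $(r,\delta)=(\delta_{j-1},\delta_j)$ for $j=1,2,\dots$, each time from the previous output. This procedure uses neither $\nu$ nor $\epsilon$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $d\ge n\lambda\log(2d)$, and $\epsilon\le\Delta/2$. Let $T=\kappa\log(\Delta/\epsilon)$. With probability at least $1-400T/d$, this procedure reaches a point with $F(\hat X)-F^\star\le\epsilon$, known to all agents, within*

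$$\mathcal O\Big(\frac d\lambda\Big(T+\log n\cdot\log\frac{\kappa\Delta}\epsilon\Big)\Big)$$

*rounds.*

*Proof:* See Appendix E.

**Remark 3.** Replacing RSum by Sum gives deterministic algorithms at the price of a factor $\mathcal O(\log n)$. The net search and the decoding of sums use exhaustive search, so these results concern communication only.

### B. Compressed Gradient Tracking: Optimality

Let $R^\star$ be the least $R$ such that, for every choice of $L_1,\dots,L_n$ with mean $L$, some $R$-round algorithm succeeds with probability at least $2/3$ on all admissible costs.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, and consider either task:*

1. *finding $\|\nabla F(\hat X)\|\le\epsilon$ under Assumption 2, with $T=L\Delta/\epsilon^2\ge C\log n$;*
2. *finding $F(\hat X)-F^\star\le\epsilon$ under Assumptions 2 and 3, with $T=\kappa\log(\Delta/\epsilon)$, $\kappa\ge C\log^2n$ and $\Delta/\epsilon\ge C$.*

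*If $d\ge CT\log(Tc_\Sigma)$ and $d\ge n\lambda\log(2d)$, then*

$$R^\star=\Theta\Big(\frac{dT}\lambda\Big).$$

*If some $S$ has $n/3\le|S|\le2n/3$ and $c(S)\le2\lambda$, the same order holds when $L_i=L$ for all $i$.*

*Proof:* See Appendix F.

**Remark 4.** In this regime, the optimal time depends on the network only through $\lambda$. Raising other capacities cannot improve its order while $\lambda$ stays fixed and the condition on $d$ holds. That condition involves the other capacities only through a logarithm.

## V. Examples

The following are analytic consequences of Theorem 5. In each, its conditions on $T$ and $d$ are assumed.

(i) Take two agents with a common smoothness constant. One link carries 1 bit per round and the other carries $c$ bits. The optimal time is $\Theta(dT)$ for every $c$ from 1 up to $2^{\Omega(d/T)}$. A fast downlink therefore cannot compensate for a slow uplink, nor the reverse.

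(ii) Take a path whose rightward links carry 1 bit and whose leftward links carry $c$ bits. Then $\lambda=1$, and the left half is a balanced minimum cut. Under a common smoothness constant, the optimal time is again $\Theta(dT)$. The same holds on a one-way ring with unit capacities.

(iii) On the complete directed graph with unit capacities, $\lambda=n-1$ and $R^\star=\Theta(dT/n)$. Here no balanced cut is nearly minimum, so our results do not determine the order under a common smoothness constant.

## VI. Conclusions

For high-dimensional smooth nonconvex problems, with or without the P–Ł condition, each direction of a cut must carry a constant number of bits per coordinate for every step that the smoothness on its two sides requires. Exponentially more traffic in the other direction does not remove this requirement. Compressed gradient tracking attains the resulting worst-case time on arbitrary strongly connected networks, under the conditions of Theorem 5. Two cases remain open here: a common smoothness constant when every bottleneck is unbalanced, and dimensions below $T\log T$.

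## References

[1] L. Xu, X. Yi, G. Wen, Y. Shi, K. H. Johansson, and T. Yang, "Compressed gradient tracking algorithms for distributed nonconvex optimization," arXiv:2310.18871.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[4] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[5] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

[6] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

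[7] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649.

[8] H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi, "BEER: Fast O(1/T) rate for decentralized nonconvex optimization with communication compression," *NeurIPS*, 2022.

[9] Y. Liao, Z. Li, and S. Pu, "A linearly convergent robust compressed push-pull method for decentralized optimization," arXiv:2303.07091.

[10] H. Wang, M. Liwang, Y. Hong, K. H. Johansson, and X. Yi, "Unified communication compression beyond global error bounds for distributed nonconvex optimization," arXiv:2604.10615.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[12] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[13] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729.

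[14] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[15] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[16] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

[18] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[20] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," *STOC*, 2019.

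[21] M. Pătraşcu, "Unifying the landscape of cell-probe lower bounds," *SIAM J. Comput.*, 2011.

[22] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[23] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[24] H. Klauck, "A strong direct product theorem for disjointness," *STOC*, 2010.

[25] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, 1973.

[26] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[27] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, 2011.

[28] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix

### A. Useful Lemmas

We use two classical results.

*Edmonds' theorem* [25]. If every nonempty proper vertex set of a directed multigraph has at least $\lambda$ outgoing arcs, then any root has $\lambda$ arc-disjoint spanning trees directed away from it. Reversing all arcs gives the same statement for trees directed toward it.

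*Hypercontractivity* [28, Theorem 9.21]. A polynomial $Z$ of degree at most $k$ in independent uniform signs satisfies $\|Z\|_q\le(q-1)^{k/2}\|Z\|_2$ for $q\ge2$.

**Lemma 1.** *Let $K\ge1000$, $m\ge800$ and $2^m\ge(100K^2)^5$. Consider a deterministic protocol, defined on all pairs $(a,b)$, in which the holder of $b$ sends at most $\beta=K^2m/500$ bits and the holder of $a$ sends at most $\alpha=2^{m/2+1}$ bits. Suppose that its transcript determines guesses for $J_1,\dots,J_K$. On a uniformly random valid pair, the probability that at least $0.99K$ guesses are correct is at most $2^{-K/5}$.*

*Proof:* Let $k=\lceil0.99K\rceil$. There are at most $2^{0.081K}$ sets of $k$ stages, and different stages have independent inputs. Fix one such set and fix valid inputs for all other stages. We show that all $k$ guesses are correct with probability at most $4(0.81)^k$. This suffices, because

$$2^{0.081K}\cdot4(0.81)^{0.99K}\le4\cdot2^{-0.219K}\le2^{-K/5}.$$

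Put $M=2^m$, and index the $\Lambda=kK$ remaining pairs $(t,j)$ by $i$. Let $g(a,b)\in\{0,1\}^\Lambda$ have entries $g_i=a_{i,b_i}$. Let $\mu$ denote uniform measure on all $a$, on all $b$, or on all pairs, with no validity condition. Every pattern $\omega$ has $\mu(g=\omega)=2^{-\Lambda}$.

Each complete transcript $\pi$ corresponds to a rectangle $\mathcal A_\pi\times\mathcal B_\pi$. Its guesses form a pattern $\omega_\pi$ with one 1 in each stage. The success probability is

$$2^\Lambda K^{-k}\sum_\pi\mu\big((\mathcal A_\pi\times\mathcal B_\pi)\cap\{g=\omega_\pi\}\big).\tag{3}$$

A fixed $a$ is consistent with at most $2^\beta$ transcripts, and a fixed $b$ with at most $2^\alpha$. Hence

$$\sum_\pi\mu(\mathcal A_\pi)\le2^\beta,\qquad\sum_\pi\mu(\mathcal B_\pi)\le2^\alpha.\tag{4}$$

(i) *Decomposition.* Put $\beta'=\beta+2\Lambda\le\Lambda m/200$ and $\alpha'=\alpha+2\Lambda\le4M^{1/2}$. Start with $\mathcal B=\mathcal B_\pi$, and repeat the following while $\mu(\mathcal B)\ge2^{-\beta'}$.

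For $b$ uniform on $\mathcal B$, choose an inclusion-maximal set $I$, possibly empty, for which some value $x$ has $\Pr(b_I=x)\ge M^{-0.9|I|}$. Remove $\mathcal B'=\mathcal B\cap\{b_I=x\}$ from $\mathcal B$. By maximality,

$$\Pr_{b\in\mathcal B'}(b_J=x')\le M^{-0.9|J|}\quad\text{for all }x'\text{ and all }J\text{ disjoint from }I.\tag{5}$$

Also $M^{-|I|}\ge\mu(\mathcal B')\ge2^{-\beta'}M^{-0.9|I|}$, so $|I|\le10\beta'/m\le\Lambda/20$.

For each such part, let $\mathcal A'$ consist of the $a\in\mathcal A_\pi$ with $a_{i,x_i}=(\omega_\pi)_i$ for all $i\in I$. Every successful input in $\mathcal A_\pi\times\mathcal B'$ lies in $\mathcal Q=\mathcal A'\times\mathcal B'$.

Discard the final remainders of the sets $\mathcal B_\pi$, and discard every $\mathcal Q$ with $\mu(\mathcal A')<2^{-\alpha'}$. By (4), the discarded measure is at most $2^{\beta-\beta'}+2^{\alpha-\alpha'}=2^{1-2\Lambda}$. It contributes at most $2^{1-\Lambda}$ to (3). The retained rectangles $\mathcal Q$ are disjoint.

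(ii) *Uniformity outside $I$.* Fix a retained rectangle and a nonempty set $J$ disjoint from $I$. Let

$$Z_J(a)=\mathbf E_{b\in\mathcal B'}\prod_{i\in J}(-1)^{a_{i,b_i}}.$$

This is a polynomial of degree $|J|$ in uniform signs. Different values of $b_J$ give different monomials, so (5) yields $\|Z_J\|_2^2\le M^{-0.9|J|}$. Hölder's inequality and hypercontractivity with $q=\alpha'$ give

$$\big|\mathbf E_{a\in\mathcal A'}Z_J\big|\le\mu(\mathcal A')^{-1/q}\|Z_J\|_q\le2\big(\sqrt{\alpha'}M^{-0.45}\big)^{|J|}\le2(50\Lambda)^{-|J|}.$$

The sum of these bounds over nonempty $J$ is at most $2(e^{1/50}-1)<0.05$. By Fourier inversion, every pattern outside $I$ has probability within a factor $1\pm0.05$ of uniform on $\mathcal Q$. Thus, whenever $\omega$ agrees with $\omega_\pi$ on $I$,

$$\mu(\mathcal Q\cap\{g=\omega\})\ge0.9\,\mu(\mathcal Q\cap\{g=\omega_\pi\}).\tag{6}$$

(iii) *Counting.* Give a stage weight 1 if it contains exactly one 1, weight $1/(K-1)$ if it contains exactly two, and weight 0 otherwise. The weight of a pattern is the product over its stages. All patterns together have weight $(3K/2)^k$.

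For a retained rectangle, let $f_t\in[0,1]$ be the fraction of the $K-1$ zeros of $\omega_\pi$ in stage $t$ that lie outside $I$. Then $\sum_tf_t\ge k-|I|/(K-1)\ge0.9k$. The patterns obtained by changing at most one such zero per stage have total weight

$$\prod_t(1+f_t)\ge\prod_t2^{f_t}\ge2^{0.9k}.$$

Multiply (6) by the weights and sum over these patterns and over the disjoint rectangles. This gives

$$0.9\cdot2^{0.9k}\sum_{\mathcal Q}\mu(\mathcal Q\cap\{g=\omega_\pi\})\le2^{-\Lambda}(3K/2)^k.$$

Since $1.5/2^{0.9}<0.81$, expression (3) is at most $(0.81)^k/0.9+2^{1-\Lambda}\le4(0.81)^k$. ∎

**Lemma 2.** *There are absolute constants $\eta\in(0,1)$ and $C_1,C_2\ge1$ such that the function (1) can be written as $\Phi=\Phi_a+\Phi_b$, where $\Phi_a$ depends only on $a$, $\Phi_b$ depends only on $b$, and both are $C_1$-smooth. For every valid pair:*

1. *$\min\Phi=0$, $\Phi(0)\le3\sum_ts_t^2$, and $\Phi\ge\frac7{16}\sum_{t\ \mathrm{unsolved}}s_t^2$.*
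2. *At every point with a first unsolved stage $t$, $\|\nabla\Phi\|\ge\eta^3s_t$.*
3. *If $\sum_{i\ge t}s_i^2\le\kappa_0s_t^2$ for all $t$, then $\Phi\le C_2\kappa_0\|\nabla\Phi\|^2$ everywhere.*

*Proof:* Until $\eta$ is fixed in step (iii), the constants $C$ do not depend on it.

(i) *Smoothness.* Put the terms containing $B_t$ or $\Gamma_t$ in $\Phi_b$, and all other terms in $\Phi_a$. The bumps in each defining sum have disjoint supports. Hence $A_t,B_t,\Gamma_t,G_t$ and their first two derivatives are bounded by absolute constants, and $0\le A_t,B_t\le1$. The function $h$ is convex and 2-smooth. Since $W$ is separable over stages, each player's part of $W$ is $C$-smooth.

If $\gamma_t>0$, then $y_t^2>s_t^2/32$, which forces $\gamma_{t'}=0$ for all $t'>t$. So at most one gate is positive at any point. Where a gate vanishes, its derivatives vanish too, because $\chi$ is flat wherever it equals 0 or 1. Moreover, $\|\nabla\gamma_t\|\le C/s_t$ and $\|\nabla^2\gamma_t\|\le C/s_t^2$. Each player's part of $P$ is therefore $C$-smooth. If gate $\tau$ is positive, then

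$$0\le P\le C\eta s_\tau^2,\qquad\|\nabla P\|\le C\eta s_\tau.\tag{7}$$

If no gate is positive, then $P=0$ and $\nabla P=0$.

(ii) *One stage.* Let the pair be valid. Put $H=A_t+B_t\in[0,2]$ and $\rho=A_t+B_t-A_tB_t$. Exactly one bump occurs in both $A_t$ and $B_t$, so $\rho(z)=1-\varphi(z-u_t^\star)^2$. Expanding the squares gives

$$W_t=\rho+h+\tfrac12y^2-\sigma(y)H+\tfrac12H^2.$$

Since $|\sigma(y)|\le|y|$, we have $W_t\ge\rho+h\ge0$. At an unsolved stage, $H\ge\rho\ge7/16$. All gates vanish when every $y_t=0$, and $\Phi=0$ if in addition $w=0$ and $z_t=s_tu_t^\star$ for all $t$. Finally, $W_t(0,0)\le3$. This proves statement 1.

Write $\xi=\|\nabla W_t(z,y)\|$. For $|y|\le200$,

$$\partial_yW_t=y-H,\qquad\nabla_zW_t+(\partial_yW_t)\nabla H=\nabla\rho+\nabla h.\tag{8}$$

For $|y|>200$, we instead have $\xi\ge|y|-2\ge\max\{198,|y-H|/2\}$ and $\|\nabla_zW_t-\nabla\rho-\nabla h\|\le C$. The gradients $\nabla\rho$ and $\nabla h$ are never both nonzero, and $\|\nabla h\|^2=4h$. In both cases, therefore,

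$$|y-H|+\|\nabla\rho\|+\sqrt h\le C\xi,\qquad W_t\le\rho+h+(y-H)^2.\tag{9}$$

At a solved stage, $r=\|z-u_t^\star\|^2\le1/4$. Then $H=2r$, $\rho=2r-r^2$ and $\|\nabla\rho\|\ge3\sqrt r$. Consequently,

$$|y|\le C\xi\ \text{ and }\ W_t\le C\xi^2\quad\text{if solved},\qquad W_t\le1+C\xi^2\quad\text{always}.\tag{10}$$

If $\xi_t$ denotes $\xi$ at $(z_t/s_t,y_t/s_t)$, then $\|\nabla W\|^2=\sum_ts_t^2\xi_t^2$.

(iii) *Gradient bound.* At a given point, let $t$ be the first unsolved stage and $\tau$ the positive gate, when they exist. Let $s$ be the largest of the corresponding scales, with $s=0$ if neither exists. We claim that, for small enough $\eta$,

$$\|\nabla\Phi\|\ge\eta^3s.\tag{11}$$

Suppose not. By (7), $\|\nabla W\|\le C\eta s$. By (10),

$$\sum_{i\ \mathrm{solved}}y_i^2\le C\eta^2s^2<s^2/64.$$

If $s=s_\tau$, then $y_\tau^2>s^2/32$, so stage $\tau$ is unsolved and $t\le\tau$. In every case, then, $t$ exists and $s=s_t$.

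Put $(z,y,\tilde w)=(z_t,y_t,w)/s_t$. We have $\xi_t\le C\eta$ and $H\ge7/16$, so (9) gives $1/4<y<3$ and $\|z\|<8$. Thus $\gamma_t=1$ near our point, and all other gates vanish there. With $v=v_{b_t}$,

$$\nabla_w\Phi/s_t=\eta\big(\tilde w-\sigma'(\langle\tilde w,v\rangle)v\big)+\eta^2\nabla_wG_t(\tilde w,z).$$

It follows that $\|\tilde w-\sigma'(\langle\tilde w,v\rangle)v\|\le\eta^2+C\eta\le1/2$. Hence $|\langle\tilde w,v\rangle|\le39$, so $\sigma'=1$ there and $\|\tilde w-v\|\le1/2$.

Only the bump centered at $v$ contributes to $G_t$, and $\varphi(\tilde w-v)\ge3/4$. Also $\|z-u_t^\star\|^2<196$, which is in the linear range of $\sigma$. By (8),

$$\frac{\nabla_{z_t}\Phi+(\partial_{y_t}\Phi)\nabla H}{s_t}=\nabla\rho+\nabla h+2\eta^2\varphi(\tilde w-v)(z-u_t^\star).$$

Take the inner product with $(z-u_t^\star)/\|z-u_t^\star\|$. The first two terms on the right contribute nonnegatively: $\rho$ is radially nondecreasing about $u_t^\star$, and $h$ is convex and minimized at $u_t^\star$. The third contributes at least $3\eta^2/4$. The left side has norm at most $C\eta^3$, a contradiction for small $\eta$. Fixing such an $\eta$ proves (11) and statement 2.

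(iv) *P–Ł inequality.* By (7) and (11), $P\le C\|\nabla\Phi\|^2$ and $\|\nabla P\|\le C\|\nabla\Phi\|$. Hence $\|\nabla W\|+\|w\|\le C\|\nabla\Phi\|$. By (10),

$$W\le C\|\nabla W\|^2+\sum_{i\ \mathrm{unsolved}}s_i^2\le C\|\nabla W\|^2+\kappa_0s^2.$$

Together with (11) and $\kappa_0\ge1$, this proves statement 3. ∎

**Lemma 3.** *Suppose that Assumption 1 holds and $d\ge n\lambda\log(2d)$. Agent 1 can broadcast $4d$ bits in $\mathcal O(d/\lambda)$ rounds. The routines Sum and RSum of Section IV exist with the stated guarantees.*

*Proof:* Replace link $(i,j)$ by $c_{ij}$ parallel unit arcs and apply Edmonds' theorem. Splitting a message among $\lambda$ outgoing trees and pipelining it takes at most $\lceil4d/\lambda\rceil+n$ rounds. This proves the first claim.

(i) *Integer sums.* Suppose that the agents hold $Q_i\in\mathbb Z^d$ with $\|\sum_iQ_i\|\le B\sqrt d$, where $B\ge1$. By a volume bound, at most $(11B)^d$ integer vectors have norm at most $2B\sqrt d$. Choose a prime $p\in(2B\sqrt d,4B\sqrt d]$. Every nonzero vector among them remains nonzero modulo $p$.

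Let $k=\lfloor d\log(11B)/\log p\rfloor+1$. A random matrix in $\mathbb F_p^{k\times d}$ annihilates a given nonzero vector with probability $p^{-k}$. By the union bound, some matrix $\Psi$ is injective on the integer vectors of norm at most $B\sqrt d$.

Divide the $k$ coordinates among $\lambda$ incoming trees, and add the vectors $\Psi Q_i$ modulo $p$ along these trees. Agent 1 then recovers $\sum_iQ_i$. With pipelining, the number of rounds is at most

$$(\lceil k/\lambda\rceil+n)\lceil\log p\rceil=\mathcal O\Big(\frac d\lambda\log(2B)\Big),$$

where we used $n\log(2d)\le d/\lambda$.

(ii) *Sum.* Let $\varrho=\delta/(n\sqrt d)$, and round $Z_i/\varrho$ to the nearest integer vector $Q_i$. Then $\|\varrho\sum_iQ_i-\sum_iZ_i\|\le\delta/2$. Apply (i) with $B=2nr/\delta$.

(iii) *RSum.* Let $B=2r^2/\delta^2$ and $\varrho=r/(B\sqrt d)$. Obtain $Q_i$ by rounding each coordinate of $Z_i/\varrho$ independently and without bias to an adjacent integer. The error $e=\sum_i(Q_i-Z_i/\varrho)$ has independent centered coordinates.

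Rounding a number $x$ has variance at most $|x|$. So the variances $V_j$ of the coordinates $e_j$ satisfy $V_j\le\sum_i|Z_{ij}|/\varrho$, and therefore

$$\sum_jV_j^2\le B^2d,\qquad\sum_jV_j\le Bd.$$

Each rounding error is at most 1 in magnitude, so $\mathbf Ee_j^4\le3V_j^2+V_j$. Thus $\|e\|^2$ has mean at most $Bd$ and variance at most $4B^2d$. Chebyshev's inequality gives $\|e\|^2\le2Bd$ with probability at least $1-4/d$. On this event, $\varrho\|e\|\le\delta$ and $\|\sum_iQ_i\|\le3B\sqrt d$. Apply (i) with $3B$ in place of $B$. ∎

### B. Proof of Theorem 1

We first give a reduction that also serves for Theorem 2. Take $c_0\le1/4000$ and $m=\lfloor d/(3K)\rfloor$. For large $C_0$, the conditions on $K$ and $m$ in Lemma 1 hold, $m\ge d/(4K)$, and $\Phi$ has at most $3Km\le d$ variables. Extend $\Phi$ to $\mathbb R^d$ so that it does not depend on the unused coordinates.

For $r>0$, define

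$$F_i(X)=\frac{nL_i}{\sum_{j\in S}L_j}\cdot\frac{L_Sr^2}{C_1}\Phi_b(X/r),\qquad i\in S.$$

For $i\notin S$, use $\Phi_a$ and the sum over $j\notin S$ instead. Each $F_i$ is $L_i$-smooth for every $(a,b)$, and

$$F(X)=\frac{L_Sr^2}{C_1}\Phi(X/r).\tag{12}$$

Run the given protocol on these costs. The player who produces $\hat X$ reads the blocks $z_t$ from $\hat X/r$. For each $t$, that player finds a point $u_{j,x}$ nearest to $z_t/s_t$ and announces $j$. The announcement equals $J_t$ whenever stage $t$ is solved.

The announcements add at most $K\lceil\log K\rceil$ bits. By (2), the resulting budgets satisfy

$$\beta+K\lceil\log K\rceil\le\frac{K^2m}{500},\qquad\alpha+K\lceil\log K\rceil\le2^{m/2+1}.$$

Apply Lemma 1 for each value of the random seed and average. For some valid pair,

$$\Pr\big(\text{at least }0.99K\text{ stages are solved at }\hat X/r\big)\le2^{-K/5}.\tag{13}$$

Now take $s_t=1$ for all $t$ and $r=2C_1\epsilon/(\eta^3L_S)$. By Lemma 2,

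$$F(0)-F^\star\le\frac{12C_1K\epsilon^2}{\eta^6L_S}\le\Delta,$$

provided that $c_0\le\eta^6/(12C_1)$. So Assumption 2 holds. If $\|\nabla F(\hat X)\|\le\epsilon$, then $\|\nabla\Phi(\hat X/r)\|\le\eta^3/2$. By statement 2 of Lemma 2, every stage is then solved. The theorem follows from (13). ∎

### C. Proof of Theorem 2

Use the reduction of Appendix B with

$$\kappa_0=\frac{L_S}{2C_1C_2\nu},\qquad s_t^2=\Big(1-\frac1{\kappa_0}\Big)^{t-1},\qquad\frac{L_Sr^2}{C_1}=\frac\Delta{3\kappa_0}.$$

For large $C_0$, we have $\kappa_0\ge2$ and $K\ge\max\{1000,c_0\kappa_0\}$. Since $\sum_{i\ge t}s_i^2\le\kappa_0s_t^2$, Lemma 2 and (12) give $F^\star=0$, $F(0)\le\Delta$, and

$$\frac12\|\nabla F\|^2\ge\frac{L_S}{2C_1C_2\kappa_0}F=\nu F.$$

Thus Assumptions 2 and 3 hold.

Take $c_0\le1/(8C_1C_2)$. Then $K\le(\kappa_0/4)\log(\Delta/\epsilon)$, and so

$$s_K^2\ge4^{-K/\kappa_0}\ge\sqrt{\epsilon/\Delta}.$$

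If $F(\hat X)\le\epsilon$, then $\Phi(\hat X/r)\le3\kappa_0\epsilon/\Delta$. By statement 1 of Lemma 2, at most $7\kappa_0\sqrt{\epsilon/\Delta}$ stages are unsolved. This is at most $K/100$ once $C_0\ge(700/c_0)^2$. The theorem follows from (13). ∎

### D. Proof of Theorem 3

Consider one call of Algorithm 1. Each step has length $\delta/(4L)$, so

$$\sum_i\|Z_i\|\le L\|X(k+1)-X(k')\|\le2^\ell\delta/4.$$

The requirement of RSum is therefore always met.

Suppose that no call of RSum has failed up to step $k$. The vector $Y(k)$ is $Y(0)$ plus one estimated difference for each nonzero binary digit of $k$. The exact differences telescope, and hence

$$\|Y(k)-\nabla F(X(k))\|\le\frac\delta8+\sum_{\ell\ge0}\frac{2^{-\ell}\delta}{16}=\frac\delta4.$$

If the algorithm stops, then $\|\nabla F(X(k))\|\le\delta$. Otherwise,

$$\langle\nabla F(X(k)),U(k)\rangle\ge\frac{31}{32}\cdot\frac{3\delta}4-\frac\delta4\ge\frac{3\delta}8.$$

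Since $F$ is $L$-smooth,

$$F(X(k+1))\le F(X(k))-\frac{3\delta^2}{32L}+\frac{\delta^2}{32L}=F(X(k))-\frac{\delta^2}{16L}.$$

In the absence of failures, the number $N$ of steps thus satisfies

$$N\le\frac{16L(F(X(0))-F^\star)}{\delta^2}.\tag{14}$$

A direction or "stop" fits in $4d$ bits. By Lemma 3, a step of level $\ell$ takes $\mathcal O((\ell+1)d/\lambda)$ rounds. The values of $\ell+1$ over the first $N$ steps sum to at most $2N$. The call therefore takes

$$\mathcal O\Big(\frac d\lambda\Big(N+\log\frac{nr}\delta\Big)\Big)\tag{15}$$

rounds.

Smoothness gives $\|\nabla F(0)\|\le\sqrt{2L\Delta}$, so the input in Theorem 3 is admissible. By (14), $N\le16T$. Given the past, each call of RSum fails with probability at most $4/d$. The probability of a failure in the first $16T$ steps is therefore at most $64T/d$. Since $r/\delta=\sqrt{2T}$, (15) gives the stated time. ∎

### E. Proof of Theorem 4

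Suppose first that no call of RSum fails. By Appendix D, $F$ decreases along the iterates, and call $j$ ends with $\|\nabla F\|\le\delta_j$. Its output is thus admissible for the next call. By Assumption 3, the gap after call $j$ is at most

$$\frac{\delta_j^2}{2\nu}=4^{-j}\kappa\Delta.$$

So $J=\lceil\frac12\log(\kappa\Delta/\epsilon)\rceil$ calls suffice.

The gap before call $j$ is at most $\min\{\Delta,\delta_{j-1}^2/(2\nu)\}$. By (14), this call takes at most $\min\{8\cdot4^j,32\kappa\}$ steps. The calls with $4^j\le\kappa$ take at most $11\kappa$ steps together. At most $\frac12\log(\Delta/\epsilon)+2$ calls remain, so the total is at most $100T$ steps.

The probability of a failure in the first $100T$ steps is at most $400T/d$. Summing (15) over the $J$ calls, each with $r/\delta=2$, proves the time bound. ∎

### F. Proof of Theorem 5

For large $C$, Theorems 3 and 4 give success probability at least $2/3$. Their time bounds are $\mathcal O(dT/\lambda)$, because $\log n\le T$ in the first task and $\log n\le\sqrt\kappa$ in the second. In the second task, the designated agent outputs the result of call $J$. The algorithms are cut off at these time bounds.

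For the lower bound, choose $S$ with $c(S)=\lambda$. Give one agent on each side the constant $nL/2$, and all other agents the constant 0. Then $L_S=L/2$. In the case of a common constant, use the balanced set in the statement, for which $L_S\ge L/3$ and $c(S)\le2\lambda$.

In either case, for large $C$, the corresponding Theorem 1 or 2 applies with $K=\Theta(T)$ and $K\le T$. An algorithm with $R\le c_0Kd/(2\lambda)$ rounds gives a protocol with

$$\beta\le c_0Kd,\qquad\alpha\le Rc_\Sigma\le Kd\,c_\Sigma.$$

Put $x=d/K$. Since $x\ge C\log(Tc_\Sigma)$, for large $C$ we have

$$\log(Kd\,c_\Sigma)\le\log x+2\log(Tc_\Sigma)\le x/8.$$

Thus (2) holds, and on some admissible instance the success probability is at most $2^{-K/5}<2/3$. Hence $R^\star=\Omega(dT/\lambda)$. ∎
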